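\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\begin{document}

\title{The Separation Rank of Fourier Integral Operators\\ on Boxes of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast algorithms for Fourier integral operators rest on separated approximations of the kernel $e^{2\pi iN\Psi(x,p)}$ on pairs of boxes $A,B\subset[0,1]^d$. For a real-analytic phase and $d=2$, Cand\`es, Demanet and Ying proved that $O(\log^4(1/\eps))$ terms give uniform accuracy $\eps$ when the sidelengths satisfy $w(A)w(B)=1/N$.

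We allow any $\lambda=Nw(A)w(B)\ge1$ and find asymptotic formulas for the least number $r_\eps$ of terms. Put $L=\log(1/\eps)$. If the phase is analytic and nondegenerate on $A\times B$, and $\log\lambda\ll L\ll\lambda$, then
\[
r_\eps=V+(1+o(1))\,\frac{S}{2\pi^2}\,L\log\frac{\lambda}{L},
\]
where $V$ and $S$ are explicit phase-space volumes of the boxes and of their faces. This is a Landau--Widom law for nonlinear phases. If instead $L\gg\lambda$, the smaller sidelength is at most $L^{-2d-2}$, and the mixed Hessian is uniformly invertible at the centers, then $r_\eps\sim(L/\log(L/\lambda))^d/d!$. For every analytic phase, degenerate or not, $r_\eps\le V+o(\lambda^d)$ when $L\ll\lambda$.
\end{abstract}

\section{Introduction}

This paper asks how many terms are needed to separate the variables in the kernel of a Fourier integral operator. Let $\Psi$ be a real-analytic phase on $[0,1]^d\times[0,1]^d$, and consider the sums
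\[
u(x)=\sum_p e^{2\pi iN\Psi(x,p)}f(p).
\]
A \emph{box} is a closed axis-parallel cube in $[0,1]^d$, and $w(A)$ is the sidelength of the box $A$. The \emph{separation rank} $r_\eps(A,B)$ is the least $r$ for which there are bounded Borel functions $\alpha_t,\beta_t$ with
\[
\Big|e^{2\pi iN\Psi(x,p)}-\sum_{t=1}^r\alpha_t(x)\beta_t(p)\Big|\le\eps,\qquad x\in A,\ p\in B.
\]
We use the parameters
\[
\lambda=Nw(A)w(B)\ge1,\qquad L=\log(1/\eps)\ge1,\qquad w=\min(w(A),w(B)),
\]
and write $a\ll b$ for $a/b\to0$.

The main theorem of Cand\`es, Demanet and Ying \cite[Theorem 3.1]{CDY} says that $r_\eps\lesssim L^4$ when $d=2$, $\lambda=1$, $N$ is large and $\eps$ is small. We remove the condition $\lambda=1$. For nondegenerate phases, we also replace the upper bound by asymptotic formulas with explicit constants. Set
\begin{equation}\label{eq:VS}
V=N^d\int_A\int_B|\det\Psi_{xp}|,\qquad
S=N^{d-1}\sum_{F,G}\int_F\int_G|\det\Psi_{xp}^{FG}|.
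\end{equation}
Here $\Psi_{xp}=(\p_{x_i}\p_{p_j}\Psi)_{ij}$, and $F$ and $G$ run over the faces of $A$ and $B$. If $F$ is normal to the $i$th axis and $G$ to the $j$th, then $\Psi_{xp}^{FG}$ is $\Psi_{xp}$ without row $i$ and column $j$. For $d=1$ this means $S=4$. We prove the following.
\begin{itemize}
\item \emph{Large boxes} (Theorem \ref{thm:main}, the main result). Suppose that $\Psi$ satisfies the nondegeneracy condition \eqref{eq:nd} on $A\times B$ and that $\log\lambda\ll L\ll\lambda$. Then
\begin{equation}\label{eq:law}
r_\eps=V+(1+o(1))\frac{S}{2\pi^2}L\log\frac\lambda L .
\end{equation}
\item \emph{Small boxes} (Theorem \ref{thm:small}). Suppose that $L\gg\lambda$, that $w\le L^{-2d-2}$, and that $\Psi_{xp}$ has a bounded inverse at the center of $A\times B$. Then $r_\eps\sim(L/\log(L/\lambda))^d/d!$. In the setting of \cite{CDY}, under the same condition at the center, the true rank is therefore
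\[
(1+o(1))\,\frac12\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big)^2\qquad\text{for }1\ll\log(1/\eps)\le N^{1/12}.
\]
\item \emph{All analytic phases} (Theorem \ref{thm:all}). One always has $r_\eps\lesssim(\lambda+L)^d$, and $r_\eps\le V+o(\lambda^d)$ when $L\ll\lambda$.
\end{itemize}

\subsection{General strategy}

For large boxes, $r_\eps$ is essentially the number of singular values above $\eps$ of the integral operator from $B$ to $A$. We express this number as the integral of a density and estimate the density at each point.

At a point $x\in A$, the frequencies $N\nabla_x\Psi(x,p)$ with $p\in B$ are available, and they account for $V$. Sources of size $1/\eps$ can also produce frequencies that correspond to points $p$ slightly outside $B$. In the case of a single face of each box, the additional region is bounded by a hyperbola,
\[
\dist(x,\p A)\,\dist(p,\p B)\le\gamma L/N,
\]
where $\gamma$ is $1/(2\pi^2)$ times the modulus of an entry of $\Psi_{xp}^{-1}$. The volume under these hyperbolas is the second term of \eqref{eq:law}.

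The difficulty is that $\eps$ is smaller than every power of $1/\lambda$. It therefore lies below the errors of the smooth calculus of Fourier integral operators. We isolate all the exponential accuracy in one estimate, Lemma \ref{lem:key}, which is proved by harmonic measure on complex lines. Used inside $A$ it gives the upper bound in \eqref{eq:law}, and used outside $A$ it gives the lower bound. The remaining steps need only polynomial accuracy.

\subsection{Applications}

At each level, the butterfly algorithm of \cite{CDY} tiles both domains by boxes and keeps one expansion for each pair. With $\lambda=1$ and $d=2$, the bound of \cite{CDY} allows $O(N^2\log^4(1/\eps))$ coefficients per level. Summing Theorem \ref{thm:all} over the $(N/\lambda)^d$ pairs gives, for every analytic phase and $L\le\lambda$,
\begin{equation}\label{eq:storage}
\sum_{A,B}r_\eps(A,B)\le N^d\Big[\iint_{[0,1]^{2d}}|\det\Psi_{xp}|+C\Big(\frac{L+\log\lambda}{\lambda}\Big)^{1/4}\Big].
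\end{equation}
For instance, if $\lambda\asymp L^2$ and $d=2$, each pair still needs only $O(\log^4(1/\eps))$ terms, but there are fewer pairs by a factor $\asymp\log^4(1/\eps)$. The leading term of \eqref{eq:storage} does not depend on $\eps$. By Theorem \ref{thm:main}, it is optimal for nondegenerate phases when $\log\lambda\ll L\ll\lambda$. These are counts of coefficients, and we make no claim about running times.

\subsection{Related work}

The interpolation scheme of \cite{CDY} was analyzed further by Demanet et al.\ \cite{DFMPY} and by B\"orm, B\"orst and Melenk \cite{BBM}. Its exponential convergence gives $r_\eps=O(L^d)$ for $\lambda=1$. Kunis and Melzer \cite{KM} treat the Fourier kernel, and Li, Yang and Ying \cite{LYY} treat homogeneous phases in Cartesian coordinates. Ranks of order $L/\log L$ per dimension are familiar for the Fourier kernel \cite{RT}, and Azimifard \cite{Az1} gives Taylor-type bounds for phases that are finite sums of separated products. Our bound \eqref{eq:order} is of this routine kind, and we claim no novelty for it.

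Much more is known for the linear phase $x\cdot p$. Landau and Widom \cite{LW} found the two-term eigenvalue count at a fixed threshold in one dimension, and Sobolev \cite{So} proved Widom's conjecture in higher dimensions. For this phase, $S$ is Widom's boundary integral. Uniform one-dimensional results are due to Bonami and Karoui \cite{BK} and to Karnik, Romberg and Davenport \cite{KRD}. The closest work is that of Kulikov and Dam Larsen \cite[Theorem 1.1]{KDL}. For the linear phase on cubes, they obtain the orders $\lambda^{d-1}L\log(C\lambda/L)$ and $(L/\log(L/\lambda))^d$ from above and below, without the constants. Their upper bound for general sets has an extra logarithm, since removed by Azimifard, Hughes, Israel and Mayeli (see the account in \cite{Az2}). These works use that the operator is a product of orthogonal projections, one of them a convolution. Our contribution concerns nonlinear phases, where that structure is absent.

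Several ideas in the proofs are borrowed. The removal of the one-variable phases is from \cite{CDY}. Counting dimensions by integrating a reproducing kernel goes back to Landau \cite{La}. Applying the maximum principle to Gaussian wave packet transforms is the method of the microlocal Holmgren theorem and Kashiwara's watermelon theorem \cite{Sj}, of which Lemma \ref{lem:key} is a quantitative relative. Complex analysis is also used for the linear phase in \cite{KDL}. Lemma \ref{lem:rep} relies on Kuranishi's change of variables.

\subsection{Contents}

Section \ref{sec:ker} rescales the kernel and introduces singular values and Gaussian windows. Section \ref{sec:rank} treats general phases and small boxes. Section \ref{sec:law} proves \eqref{eq:law}, and Section \ref{sec:concl} lists what remains open.

\section{The Localized Kernel}\label{sec:ker}

We assume that $\Psi$ is real on $[0,1]^{2d}$ and extends holomorphically, with $|\Psi|\le Q$, to the complex points at maximum-norm distance less than $R\le1$ from this cube. The derivative bounds assumed in \cite{CDY} imply this, with other constants. The constants $C,c>0$ depend only on $d,Q,R$, and on the nondegeneracy constant $\kappa$ when there is one. Dependence on a further parameter $\eta$ is shown by a subscript.

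\subsection{Rescaling}

Let $x_0,p_0$ be the centers of $A,B$, let $I=[-\frac12,\frac12]^d$, and put
\begin{gather*}
R^{AB}(x,p)=\Psi(x,p)-\Psi(x_0,p)-\Psi(x,p_0)+\Psi(x_0,p_0),\\
\phi(x,y)=\frac{R^{AB}(x_0+w(A)x,\;p_0+w(B)y)}{w(A)w(B)},\qquad K(x,y)=e^{2\pi i\lambda\phi(x,y)}.
\end{gather*}
Unimodular factors in one variable do not affect the rank, so $r_\eps(A,B)$ is the separation rank of $K$ on $I\times I$. The function $\phi$ vanishes for $x=0$ and for $y=0$, and $\phi_{xy}$ equals $\Psi_{xp}$ at the corresponding point. Cauchy's estimates and integration along segments give
\begin{equation}\label{eq:phi}
|\phi(x,y)|\le C|x||y|,\qquad |\phi(x,y)-y\cdot\nabla_y\phi(x,0)|\le Cw(B)|x||y|^2
\end{equation}
for complex $x$ and $y$ within $R/(2w(A))$ and $R/(2w(B))$ of $I$.

Fix a small constant $\sigma>0$ and let $I_j=(1+j\sigma)I$. Each derivative of $\phi$ is bounded on a fixed complex neighborhood of $I_4\times I_4$, uniformly in $A,B,N$. We write $J=|\det\phi_{xy}|$, so that $V=\lambda^d\iint_{I\times I}J$, and $\delta(x)=\dist(x,\p I)$.

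\subsection{Singular values}

Let $Tg(x)=\int_IK(x,y)g(y)\,dy$. This formula defines $Tg$ on $I_4$. Let $n(L)$ be the number of singular values of $T:L^2(I)\to L^2(I)$ that exceed $e^{-L}$.

\begin{lemma}\label{lem:sv}
If $\lambda\ge C$ and $L\le\lambda$, then $n(L)\le r_\eps\le n(L+4d\log\lambda)$.
\end{lemma}

\begin{proof}
A kernel bounded by $\eps$ on $I\times I$ has operator norm at most $\eps$. This gives the first inequality.

Since $|K|\le e^{C\lambda}$ on a fixed complex neighborhood of $I\times I$, its Chebyshev series gives a polynomial $\Pi$, of degree $m\le C\lambda$ in each variable, with $|K-\Pi|\le e^{-2\lambda}$. Truncate the singular value decomposition of $\Pi$ at rank $n(L+4d\log\lambda)$. The remainder has operator norm at most $\lambda^{-4d}e^{-L}+e^{-2\lambda}$, and it is again a polynomial of degree at most $m$ in each variable. By the Legendre expansion, point evaluation on such polynomials in $L^2(I)$ has norm at most $(m+1)^d$. Hence the remainder is pointwise at most $(m+1)^{2d}$ times its operator norm. For large $\lambda$ the total error is at most $e^{-L}$.
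\end{proof}

For a finite-dimensional space $E$ of continuous functions on a cube $I'$, put
\[
D_E(x)=\sup\{|f(x)|^2:f\in E,\ \|f\|_{L^2(I')}\le1\}.
\]
This equals $\sum_j|f_j(x)|^2$ for an orthonormal basis, so $\int_{I'}D_E=\dim E$. Let $E_L\subset L^2(I)$ be the span of the first $n(L)$ left singular functions of $T$. Each $f\in E_L$ has the form $Tg$, where $g$ depends linearly on $f$ and
\begin{equation}\label{eq:source}
\|g\|_1\le\|g\|_2\le e^L\|f\|_{L^2(I)}.
\end{equation}

\subsection{Gaussian windows}

Fix a smooth radial function $0\le\chi_0\le1$ that equals $1$ for $|u|\le1$ and is supported in $|u|<2$. For $L/\lambda\le\ell\le c$, define
\[
\Gamma(u)=\Big(\frac{4L}{\pi\ell^2}\Big)^{d/2}e^{-4L|u|^2/\ell^2}\chi_0(u/\ell),\qquad
\psi_x(u)=\frac{(\Gamma*\Gamma)(u-x)}{\|\Gamma\|_2^2}.
\]
Then $\int\Gamma\le1$ and $c\le\|\Gamma\|_2\le C\lambda^{d/2}$. The window $\psi_x$ is supported in $|u-x|<4\ell$. By Cauchy--Schwarz, $0\le\psi_x\le\psi_x(x)=1$ and $|\p^\alpha\psi_x|\le C_\alpha(\sqrt L/\ell)^{|\alpha|}\le C_\alpha\lambda^{|\alpha|}$. Moreover,
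\begin{equation}\label{eq:twice}
\Big|\int\psi_xW\Big|\le C\,|(\Gamma*\Gamma*W)(x)|
\end{equation}
for every continuous $W$.

\begin{lemma}\label{lem:shift}
Let $H$ be holomorphic in the complex ball $|z|<3\ell$.
\begin{enumerate}
\item[(i)] For $\omega\in\R^d$ with $|\omega|\le\ell/2$, and with suprema over real $u$,
\[
\Big|\int\Gamma H\Big|\le e^{4L|\omega|^2/\ell^2}\sup_{|u|\le\ell}|H(u+i\omega)|
+Ce^{-2L}\sup_{|u|\le2\ell,\ 0\le t\le1}|H(u+it\omega)|.
\]
\item[(ii)] Suppose $H=ae^{i\Theta}$ with $a,\Theta$ holomorphic, $|a|\le C$, and $\Theta$ real at real points. Suppose also that $|\nabla\Theta-k|\le|k|/2$ for some $k\in\R^d$. Then
\[
\Big|\int\Gamma H\Big|\le Ce^{-L\min(2,q,q^2)},\qquad q=\frac{\ell|k|}{8L}.
\]
\end{enumerate}
If the hypotheses of (ii) hold in $|z-x|<5\ell$, the same bound holds for $|\int\psi_xH|$.
\end{lemma}

\begin{proof}
The mass of $\Gamma$ in $|u|>\ell$ is at most $Ce^{-2L}$. In the ball $|u|\le\ell$, use Cauchy's theorem to shift each chord parallel to $\omega$ by $i\omega$. The shifted chords give the first term in (i). On the connecting segments, the exponential in $\Gamma$ has modulus at most $e^{-3L}$. These segments contribute at most $CL^{d/2}e^{-3L}$ times the second supremum.

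For (ii) we may assume $k\ne0$. Take $\omega=\frac\ell2\min(1,q)\,k/|k|$. Then
\[
\Im\Theta(u+it\omega)\ge t|\omega||k|/2=2tLq\min(1,q),
\]
whereas $4L|\omega|^2/\ell^2=L\min(1,q)^2$. Now apply (i). The last assertion follows from \eqref{eq:twice}.
\end{proof}

Below, $a(z,y)$ is continuous, holomorphic in $z$, and bounded by $C$, for $y\in I$ and $z$ in a fixed complex neighborhood of $I_2$. We write $\|\mu\|$ for the total variation of a measure, and $\hat v(\xi)=\int v(u)e^{-2\pi iu\cdot\xi}du$.

\begin{lemma}\label{lem:freq}
Let $x\in I_1$, let $\mu$ be a complex measure on $I$, and put
\[
v(u)=\psi_x(u)\int a(u,y)K(u,y)\,d\mu(y).
\]
Let $\Sigma$ be the $C_0(\lambda\ell+L/\ell)$-neighborhood of $\lambda\nabla_x\phi(x,I)$, where $C_0$ is a large constant. Then
\[
\int_{\R^d\setminus\Sigma}|\hat v|\le C\lambda^de^{-3L/2}\|\mu\|.
\]
\end{lemma}

\begin{proof}
For $\xi\notin\Sigma$ and $y\in I$, take $\Theta(z)=2\pi(\lambda\phi(z,y)-\xi\cdot z)$ and $k=\nabla\Theta(x)$. In $|z-x|<5\ell$ we have $|\nabla\Theta-k|\le C\lambda\ell\le|k|/2$, and also $q\ge2$. Lemma \ref{lem:shift} gives $|\hat v(\xi)|\le Ce^{-2L}\|\mu\|$. Integration by parts gives $|\hat v(\xi)|\le C(\lambda/|\xi|)^{4d+4}\|\mu\|$. Together these imply
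\[
|\hat v(\xi)|\le Ce^{-3L/2}\min\big(1,(\lambda/|\xi|)^{d+1}\big)\|\mu\|,
\]
and we integrate in $\xi$.
\end{proof}

\section{Low-rank Approximations}\label{sec:rank}

\subsection{The low-rank property on arbitrary boxes}

The first theorem uses analyticity alone.

\begin{theorem}\label{thm:all}
For all boxes with $\lambda\ge1$ and all $L\ge1$,
\begin{equation}\label{eq:order}
r_\eps\le C\Big(\frac{\lambda+L}{\log(2+\min(L/\lambda,1/w))}\Big)^d.
\end{equation}
If $L\le\lambda$, then also
\begin{equation}\label{eq:vol}
r_\eps\le V+C\lambda^d\Big(\frac{L+\log\lambda}{\lambda}\Big)^{1/4}.
\end{equation}
\end{theorem}

The proof needs two lemmas. The second shows that a thin boundary layer costs only a constant times its volume.

\begin{lemma}\label{lem:taylor}
If $2\le\rho\le R/w$, then
\[
r_\eps\le\binom{n+d-1}{d},\qquad n=\Big\lceil\frac{L+1+C\lambda\rho}{\log\rho}\Big\rceil .
\]
For every $w$, we have $r_\eps\le C(\lambda+L)^d$.
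\end{lemma}

\begin{proof}
By symmetry, assume $w=w(B)$. For $x,y\in I$, the function $\zeta\mapsto K(x,\zeta y)$ is holomorphic and bounded by $e^{C\lambda\rho}$ in $|\zeta|\le\rho$, by \eqref{eq:phi}. The Taylor polynomial of $K$ in $y$ of total degree less than $n$ thus has error at most $2\rho^{-n}e^{C\lambda\rho}\le\eps$. This argument is valid for any $\lambda>0$. For the last claim, cut $B$ into $O(1)$ cubes of side at most $R/2$, take $\rho=2$, and add the ranks.
\end{proof}

\begin{lemma}\label{lem:layer}
If $L/\lambda\le s\le1/2$, then
\[
n(L)\le\int_{x\in I,\ \delta(x)\ge s}D_{E_L}(x)\,dx+C\lambda^ds+1 .
\]
\end{lemma}

\begin{proof}
Cover the layer $\{x\in I:\delta(x)<s\}$ by $O(s^{1-d})$ cubes of side $s$, and apply Lemma \ref{lem:taylor} to each of them paired with $I$. For $x$ in the layer and $y\in I$, this approximates $K$ within $e^{-2L}$ by a sum $\sum\alpha_t(x)\beta_t(y)$ of at most $C\lambda^ds$ terms. Let $E$ consist of the functions $f=Tg\in E_L$ with $\int\beta_tg=0$ for all $t$. Its codimension in $E_L$ is at most $C\lambda^ds$. By \eqref{eq:source}, $D_E\le e^{-2L}$ on the layer. Elsewhere $D_E\le D_{E_L}$. Now integrate $D_E$.
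\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
If $w\le R/2$, then \eqref{eq:order} is Lemma \ref{lem:taylor} with $\rho=\max(2,\min(L/\lambda,R/w))$. Otherwise it is the last claim of that lemma.

If $L+\log\lambda\ge c\lambda$, then \eqref{eq:vol} follows from \eqref{eq:order}. In the remaining case, Lemma \ref{lem:sv} reduces the claim to
\[
n(L)\le V+C\lambda^d(L/\lambda)^{1/4}\qquad\text{for }4d\log\lambda\le L\le c\lambda .
\]
Take $\ell=\sqrt{L/\lambda}$, a point $x\in I$ with $\delta(x)\ge4\ell$, and a unit vector $f\in E_L$. The function $v=\psi_xf$ has $\|v\|_2\le1$. By Fourier inversion, Lemma \ref{lem:freq} and \eqref{eq:source},
\[
|f(x)|=|v(x)|\le|\Sigma|^{1/2}+C\lambda^de^{-L/2}\le|\Sigma|^{1/2}+C\lambda^{-d}.
\]
Here $\Sigma/\lambda$ is the $C\ell$-neighborhood of $\nabla_x\phi(x,I)$.

Cut $I$ into cubes of side $s\asymp\sqrt\ell$. The image of the cube with center $y$ lies within $C\ell$ of a parallelepiped that has volume $s^dJ(x,y)$ and edges of length $O(s)$. By Steiner's formula, the $C\ell$-neighborhood of this image has volume at most $s^dJ(x,y)+Cs^{d-1}\ell$. Since $J$ is Lipschitz, summing over the cubes gives
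\[
D_{E_L}(x)\le|\Sigma|+C\le\lambda^d\Big(\int_IJ(x,y)\,dy+C\sqrt\ell\Big).
\]
Lemma \ref{lem:layer}, with a layer of thickness $4\ell$, completes the proof.
\end{proof}

\subsection{Polynomials are asymptotically optimal on small boxes}

The next theorem includes the case $\lambda=1$ of \cite{CDY}, where $w\le N^{-1/2}$.

\begin{theorem}\label{thm:small}
Suppose that $w\le L^{-2d-2}$ and $\|\Psi_{xp}(x_0,p_0)^{-1}\|\le1/\kappa$. Then, as $L/\lambda\to\infty$,
\[
r_\eps=\frac{1+o(1)}{d!}\Big(\frac{L}{\log(L/\lambda)}\Big)^d,
\]
uniformly for fixed $d,Q,R,\kappa$. The upper bound does not require the hypothesis on $\Psi_{xp}$.
\end{theorem}

\begin{proof}
Put $t=L/\lambda$. The upper bound is Lemma \ref{lem:taylor} with $\rho=t/\log t$. For the lower bound, assume $w=w(B)$, fix $\eta\in(0,1)$, and let $n=\lfloor(1-\eta)L/\log t\rfloor$. Note that $n/\lambda\to\infty$. We show that $r_\eps\ge D:=\binom{n+d}{d}$ for large $t$.

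The map $x\mapsto\nabla_y\phi(x,0)$ fixes $0$, and its derivative there has a bounded inverse. For a small constant $b$, it therefore has a holomorphic inverse $X(z)$ near the polydisc $|z|_\infty\le2b$, with $|X(z)|\le C|z|$ and $X([-b,b]^d)\subset I$. Write
\[
\tilde K(z,y)=K(X(z),y)=\sum k_{\alpha\beta}z^\alpha y^\beta,
\]
and consider the $D\times D$ matrix $\mathbf k=(k_{\alpha\beta})_{|\alpha|,|\beta|\le n}$.

We first bound its least singular value. Let $\sigma_1=b/\sqrt n$ and $\sigma_2=1/(2\pi\lambda\sigma_1)$. On the torus $|z_j|=\sigma_1\sqrt{\alpha_j}$, $|y_j|=\sigma_2\sqrt{\beta_j}$, we have $|z|_\infty\le b$ and $|y|\le Cn/\lambda$. There \eqref{eq:phi} gives
\[
|\tilde K-e^{2\pi i\lambda z\cdot y}|\le Cwn^2e^{\sum_j\sqrt{\alpha_j\beta_j}}\le Cwn^2e^{(|\alpha|+|\beta|)/2}.
\]
Cauchy's inequality (with $0^0=1$) and Stirling's bound $\alpha!\le Cn^{d/2}\alpha^\alpha e^{-|\alpha|}$ yield
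\[
\Big|\sigma_1^{|\alpha|}\sqrt{\alpha!}\;k_{\alpha\beta}\;\sigma_2^{|\beta|}\sqrt{\beta!}-i^{|\alpha|}\delta_{\alpha\beta}\Big|\le Cwn^{2+d/2}.
\]
Since $Dwn^{2+d/2}\to0$, the rescaled matrix has least singular value at least $1/2$. Its row factors are at most $1$, and its column factors are at most $(Ct)^n$. Hence
\begin{equation}\label{eq:smin}
s_{\min}(\mathbf k)\ge\tfrac12(Ct)^{-n}=e^{-(1-\eta+o(1))L}.
\end{equation}

Next we recover $\mathbf k$ from real values of the kernel. Let $m=\lceil3L\rceil>2n$, and let $\Pi$ be the Taylor polynomial of $\tilde K$ of total degree less than $m$. Since $|\tilde K|\le e^{C\lambda}$ on the polydisc of radius $2b$, we have $|\tilde K-\Pi|\le2^{1-m}e^{C\lambda}\le\eps$ on $[-b,b]^{2d}$.

Suppose that a polynomial in $d$ variables, of degree at most $m$ in each, is bounded by $1$ on $[-b,b]^d$. By Bernstein's inequality for ellipses, it is bounded by $e^{dm|z|_\infty/b}$ at complex $z$. Cauchy's inequality at radius $n/m$ then bounds its coefficients of order $|\alpha|\le n$ by
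\[
e^{Cn}(m/n)^n=e^{O(n\log\log t)}=e^{o(L)}.
\]
By the Hahn--Banach theorem, the coefficient of $z^\alpha$ is given, on all such polynomials, by a measure $\nu_\alpha$ on $[-b,b]^d$ with $\|\nu_\alpha\|\le e^{o(L)}$.

Let $K_r$ be an $r$-term approximation of $K$ with error at most $\eps$. The matrix $\iint K_r(X(z),y)\,d\nu_\alpha(z)\,d\nu_\beta(y)$ has rank at most $r$. It differs from $\mathbf k$ by at most $2D\eps e^{o(L)}=e^{-(1-o(1))L}$ in norm. By \eqref{eq:smin}, it is invertible for large $t$. Thus $r\ge D\ge n^d/d!$, and $\eta$ was arbitrary.
\end{proof}

\section{The Two-term Formula}\label{sec:law}

We call $\Psi$ \emph{nondegenerate} on $A\times B$, with constant $\kappa>0$, if
\begin{equation}\label{eq:nd}
\begin{aligned}
|\nabla_x\Psi(x,p)-\nabla_x\Psi(x,p')|&\ge\kappa|p-p'|,\\
|\nabla_p\Psi(x,p)-\nabla_p\Psi(x',p)|&\ge\kappa|x-x'|
\end{aligned}
\end{equation}
for all $x,x'\in A$ and $p,p'\in B$. This holds on all boxes if $\|\Psi_{xp}-\mathrm{Id}\|\le1/2$ everywhere. It also holds on all boxes sufficiently close to a point where $\det\Psi_{xp}\ne0$. For the polar phase of \cite{CDY}, the determinant vanishes at $p_1=0$, so boxes touching that edge are excluded in this section.

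\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a constant $\Lambda_\eta$, depending only on $\eta,d,Q,R,\kappa$, with the following property. If \eqref{eq:nd} holds and $\Lambda_\eta\log\lambda\le L\le\lambda/\Lambda_\eta$, then
\[
\Big|r_\eps(A,B)-V-\frac{S}{2\pi^2}L\log\frac\lambda L\Big|\le\eta\,SL\log\frac\lambda L .
\]
Moreover, $V\asymp\lambda^d$ and $S\asymp\lambda^{d-1}$.
\end{theorem}

The proof depends on two lemmas, which we establish first. Condition \eqref{eq:nd} holds for $\phi$ on $I\times I$ with the same $\kappa$. If $\sigma$ is small, it holds on $I_4\times I_4$ with $\kappa/2$. To see this, write each difference as an average of $\phi_{xy}$ or its transpose applied to a vector, and compare with the points divided by $1+4\sigma$. In particular, $\phi_{xy}^{-1}$ is bounded, $J\asymp1$, and $\sqrt J$ has a bounded holomorphic extension to a fixed neighborhood.

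For $x\in I_1$ and $y,y'\in I_4$, put
\[
\Theta(z)=2\pi\lambda(\phi(z,y')-\phi(z,y)),\qquad k=\nabla\Theta(x).
\]
For complex $z$ near $x$,
\begin{equation}\label{eq:wave}
|k|\ge c\lambda|y-y'|,\qquad|\nabla\Theta(z)-k|\le C|z-x||k|.
\end{equation}
Thus for $\ell\le c$ and any holomorphic $a$ with $|a|\le C$, Lemma \ref{lem:shift} gives
\begin{equation}\label{eq:orth}
\Big|\int\psi_x\,a\,K(\cdot,y')\overline{K(\cdot,y)}\Big|\le Ce^{-L\min(2,q,q^2)},\qquad q=\frac{c\lambda\ell|y-y'|}{L}.
\end{equation}

\subsection{Reproducing formulas}

Let $\Op(b)v(u)=\int e^{2\pi iu\cdot\xi}\,b(u,\xi/\lambda)\hat v(\xi)\,d\xi$. Call a family of symbols \emph{bounded} if it is bounded in the Schwartz space. We use three standard facts of semiclassical calculus \cite[Chapter 4]{Zw}.
\begin{enumerate}
\item[(a)] For $b_*$ in a bounded subset of $C_c^\infty$, the kernel $\lambda^d\int e^{2\pi i\lambda(u-u')\cdot\xi}b_*(u,u',\xi)\,d\xi$ is that of $\Op(b_*(u,u,\xi)+\lambda^{-1}b_1)$, with $b_1$ bounded.
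\item[(b)] Bounded symbols give uniformly bounded operators on $L^2$. If also $0\le b\le1$, then $\Re\langle\Op(b)v,v\rangle\le(1+C/\lambda)\|v\|_2^2$. This is the sharp G\aa rding inequality.
\item[(c)] Let $b$ be bounded, with $|b|\ge c$ on the $c$-neighborhood of a compact set $\mathcal W$. For each $M$ there are bounded $b^\sharp,b'$ with $\Op(b^\sharp)\Op(b)=\Op(b')$ and $|b'-1|\le C_M\lambda^{-M}$ on $\mathcal W$. This is the elliptic parametrix.
\end{enumerate}
By Cauchy--Schwarz, a bounded symbol also gives an operator from $L^2$ to the bounded continuous functions, of norm at most $C\lambda^{d/2}$.

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $I_3$ and is supported in the interior of $I_4$. Let $U$ and $U_0$ be the operators on $L^2(\R^d)$ with kernels
\[
\lambda^{d/2}\chi(u)\chi(y)\sqrt{J(u,y)}\,K(u,y)\qquad\text{and}\qquad\lambda^{d/2}\chi(u)\chi(y)K(u,y).
\]

\begin{lemma}\label{lem:rep}
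Let $\lambda\ge C$. Then $\|U\|\le1+C/\lambda$. There is also an operator $P$ from $L^2$ to the bounded continuous functions, of norm at most $C\lambda^{d/2}$, with the following property. If $x,\mu,v$ are as in Lemma \ref{lem:freq} and $\ell+L/(\lambda\ell)\le c$, then
\begin{align}
|v(x)-UU^*v(x)|&\le C\lambda^{d/2-1}\|v\|_2+C\lambda^de^{-3L/2}\|\mu\|,\label{eq:r1}\\
\|v-PU_0^*v\|_\infty&\le C\lambda^{-9d}\|v\|_2+C\lambda^de^{-3L/2}\|\mu\|.\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
The kernel of $UU^*$ is an integral in $y$ with phase $2\pi\lambda(\phi(u,y)-\phi(u',y))$. For $|u-u'|\ge c$, integration by parts and \eqref{eq:nd} show that it is $O(\lambda^{-M})$ for every $M$, together with all its derivatives. Near the diagonal, substitute
\[
\xi=\int_0^1\nabla_x\phi(u'+t(u-u'),y)\,dt .
\]
This is a $C^1$-small perturbation of $y\mapsto\nabla_x\phi(u,y)$, hence a diffeomorphism onto its image. The phase becomes $2\pi\lambda(u-u')\cdot\xi$, and the Jacobian on the diagonal is $J$. By (a),
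\[
UU^*=\Op(b_0+\lambda^{-1}b_1),\qquad b_0(u,\nabla_x\phi(u,y))=\chi(u)^2\chi(y)^2,
\]
where $b_0$ vanishes elsewhere and $b_1$ is bounded. The bound on $\|U\|$ follows from (b).

The same computation applies to $U_0U_0^*$, with $b_0/J$ in place of $b_0$. Apply (c) to this operator with $M=10d$ and
\[
\mathcal W=\{(u,\nabla_x\phi(u,y)):u,y\in I_2\}.
\]
Set $P=\Op(b^\sharp)U_0$, so that $PU_0^*=\Op(b')$.

By \eqref{eq:nd} and the inverse function theorem, $\nabla_x\phi(u,I_2)$ contains a fixed neighborhood of $\nabla_x\phi(u,I)$. So there is a constant $c'$ such that $\{u\}\times(\Sigma/\lambda)\subset\mathcal W$ whenever $|u-x|\le c'$, provided $\ell+L/(\lambda\ell)$ is small. For these $u$ and any symbol $b$, use
\[
|v(u)-\Op(b)v(u)|\le\int|1-b(u,\xi/\lambda)|\,|\hat v(\xi)|\,d\xi .
\]
On $\Sigma$ apply Cauchy--Schwarz and $|\Sigma|\le C\lambda^d$. Off $\Sigma$ apply Lemma \ref{lem:freq}. This proves \eqref{eq:r1}, and proves \eqref{eq:r2} for $|u-x|\le c'$. For the other $u$ we have $v(u)=0$. The kernel of $\Op(b')$ between $u$ and the support of $v$ is then $O(\lambda^{-10d})$, which gives the rest of \eqref{eq:r2}.
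\end{proof}

\subsection{The boundary hyperbola}

For a face $F$ of $I$, let $\nu_F$ be the inward unit normal. Let $\delta_F$ be the signed distance to the hyperplane of $F$, positive inside $I$. For two faces $F,G$, put
\[
\gamma_{FG}(x,y)=\frac1{2\pi^2}\,|\nu_G\cdot\phi_{xy}(x,y)^{-1}\nu_F| .
\]
Given a large $\Lambda$, call $x\in\R^d$ \emph{regular at $F$} if $\delta=|\delta_F(x)|$ satisfies
\[
\Lambda L/\lambda\le\delta\le1/\Lambda,\qquad\delta_{F'}(x)\ge\Lambda\delta\ \text{ for all faces $F'$ not parallel to $F$}.
\]
Such a point may lie inside or outside $I$, and $\delta=\delta(x)$ in both cases.

\begin{lemma}\label{lem:key}
Fix $\eta\in(0,1)$. Let $\theta>0$ be small enough in terms of $\eta$, and let $\Lambda$ be large enough in terms of $\eta$ and $\theta$. Suppose that $L\ge\Lambda\log\lambda$ and that $x$ is regular at $F$. Put $\delta=\delta(x)$, $\ell=\theta\delta$ and $h=L/(\lambda\delta)$. Let $f=Tg$ with
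\[
\|g\|_1\le1,\qquad\|f\|_{L^2(I)}\le e^{-L}.
\]
For $y\in I_4$ and a face $G$, write $\gamma=\gamma_{FG}(x,y)$ and
\[
Z=\int\psi_x(u)\sqrt{J(u,y)}\,f(u)\overline{K(u,y)}\,du .
\]
\begin{enumerate}
\item[(i)] If $x\in I$ and $\delta_G(y)\le-(\gamma+\eta)h$, then $|Z|\le\lambda^{-10d}e^{-L}$.
\item[(ii)] If $x\notin I$ and $\delta_G(y)\le(\gamma-\eta)h$, then $|Z|\le\lambda^{-10d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=1$ in case (i) and $s=-1$ in case (ii). The hypothesis is then $-\delta_G(y)\ge(s\gamma+\eta)h$. Put
\[
\tau=\phi_{xy}(x,y)^{-T}\nu_G,\qquad\bar\gamma=|\nu_F\cdot\tau|=2\pi^2\gamma,\qquad b=4/\eta .
\]
Both $|\tau|$ and $\bar\gamma$ are at most $C$. All points $z$ and $u$ used below lie within $Cb\delta$ of $x$. For large $\Lambda$, \eqref{eq:wave} gives $|\nabla\Theta-k|\le|k|/2$ there. Also, $F$ is the only face of $I$ that meets this neighborhood.

\emph{Step 1: discarding high frequencies.} With $\Theta$ and $k$ depending on $y'$ as in \eqref{eq:wave}, we have
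\[
W(u):=\sqrt{J(u,y)}f(u)\overline{K(u,y)}=\int_I\sqrt{J(u,y)}\,e^{i\Theta(u)}g(y')\,dy'.
\]
Let $W_0$ be the part of this integral where $|k|\le16L/\ell$, and put $H=\Gamma*W_0$. The function $H$ is holomorphic. By Lemma \ref{lem:shift}(ii), $|\Gamma*W-H|\le Ce^{-2L}$ at real points. Hence \eqref{eq:twice} gives
\begin{equation}\label{eq:ZH}
|Z|\le C|(\Gamma*H)(x)|+Ce^{-2L}.
\end{equation}
If $u$ is real and $\delta_F(u)\ge2\ell$, then $(\Gamma*W)(u)$ involves only values of $f$ in $I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:small}
|H(u)|\le C\lambda^{d/2}e^{-L}\qquad\text{when }\delta_F(u)\ge2\ell .
\end{equation}

\emph{Step 2: growth in the direction $\tau$.} For the retained $y'$, we have $|y'-y|\le CL/(\lambda\ell)$. Taylor's formula gives
\[
k\cdot\tau=2\pi\lambda\,\nu_G\cdot(y'-y)+O(\lambda|y'-y|^2).
\]
Since $y'\in I$, we have $\nu_G\cdot(y'-y)\ge-\delta_G(y)$. Using \eqref{eq:wave} and $\Lambda L/\lambda\le\delta\le1/\Lambda$, we obtain for large $\Lambda$
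\[
\delta\,\Re(\tau\cdot\nabla\Theta(z))\ge2\pi L(s\gamma+\eta)-\frac{CL}{\theta^2\Lambda}-\frac{CbL}{\theta\Lambda}\ge L\Big(\frac{s\bar\gamma}{\pi}+\pi\eta\Big).
\]
Let $\Delta=\{\zeta:|\zeta|\le b,\ \Im\zeta\ge0\}$. Integrating in the imaginary direction gives, for real $u$ with $|u-x|\le2\ell$,
\begin{equation}\label{eq:growth}
|H(u+\zeta\delta\tau)|\le C\exp\Big(-L\Big(\frac{s\bar\gamma}\pi+\pi\eta\Big)\Im\zeta\Big),\qquad\zeta\in\Delta .
\end{equation}

\emph{Step 3: harmonic measure.} Fix a real $u$ with $|u-x|\le\ell$. With a suitable $C$, the function
\[
\Phi(\zeta)=\log|H(u+\zeta\delta\tau)|+L\Big(\frac{s\bar\gamma}\pi+\pi\eta\Big)\Im\zeta-\log(C\lambda^{d/2})
\]
is subharmonic and nonpositive in $\Delta$, by \eqref{eq:growth}. By \eqref{eq:small}, it is at most $-L$ on $\mathcal G\cap[-b,b]$, where
\[
\mathcal G=\{\zeta\in\R:s+\zeta\,\nu_F\cdot\tau\ge3\theta\}.
\]
Let $0<t<1$. In the upper half-plane, the harmonic measure of $\mathcal G$ at $it$ equals
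\[
\frac{1+s}2-\frac s\pi\arctan\frac{\bar\gamma t}{1-3s\theta}.
\]
This formula remains valid when $\bar\gamma=0$. Replacing the half-plane by $\Delta$ lowers the measure by at most that of the circular arc of $\Delta$, which is $\frac4\pi\arctan(t/b)\le\eta t/2$. The maximum principle therefore gives
\[
\Phi(it)\le-L\Big(\frac{1+s}2-\frac{s\bar\gamma t}\pi-Ct(\theta+t^2)-\frac{\eta t}2\Big).
\]
When we return to $H$, the terms containing $\bar\gamma$ cancel. If $C(\theta+t^2)\le\eta/2$, we find
\begin{equation}\label{eq:gain}
|H(u+it\delta\tau)|\le C\lambda^{d/2}\exp\Big(-\frac{1+s}2L-2\eta tL\Big).
\end{equation}

\emph{Step 4: back to the real domain.} Take $t=c\eta\theta^2$ with $c$ small. Apply Lemma \ref{lem:shift}(i) to $H(x+\cdot)$ with $\omega=t\delta\tau$. The Gaussian factor is $e^{4Lt^2|\tau|^2/\theta^2}\le e^{\eta tL}$. The first supremum is bounded by \eqref{eq:gain}. The second is at most $Ce^{CtL}\le Ce^{L/2}$, by \eqref{eq:growth}. With \eqref{eq:ZH}, this gives
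\[
|Z|\le C\lambda^{d/2}e^{-(1+s)L/2-\eta tL}+Ce^{-3L/2}.
\]
Since $L\ge\Lambda\log\lambda$, both claims follow for large $\Lambda$.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $J\asymp1$, we have $V\asymp\lambda^d$. At a corner of $I\times I$, some minor of $\phi_{xy}$ of order $d-1$ has modulus at least $c$. The corner lies on a corresponding pair of faces, and the minor is Lipschitz. Hence $S\asymp\lambda^{d-1}$.

Fix $\eta\in(0,1)$, and take $\theta$ and $\Lambda\ge1/\eta$ as in Lemma \ref{lem:key}. We may assume that $\theta$ and $1/(\theta\Lambda)$ are as small as needed, and we enlarge $\Lambda$ when necessary. Suppose that $\Lambda\log\lambda\le L\le\lambda/\Lambda^3$. We shall prove
\begin{equation}\label{eq:goal}
\Big|n(L)-V-\frac S{2\pi^2}L\log\frac\lambda L\Big|\le\lambda^{d-1}L\Big(C\eta\log\frac\lambda L+C_\eta\Big),
\end{equation}
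with $C$ independent of $\eta$. This implies the theorem. Indeed, $C_\eta$ is absorbed once $\lambda/L$ is large, and Lemma \ref{lem:sv} changes $L$ by a factor at most $1+4d/\Lambda$.

Let $X=\{x\in I:\delta(x)\ge\Lambda L/\lambda\}$. Let $X_F^+$ and $X_F^-$ be the sets of points regular at $F$ that lie inside and outside $I$, respectively. These sets are pairwise disjoint and contained in $I_1$. At each point $x$ we use $\ell=\theta\delta(x)$ and $h=L/(\lambda\delta(x))\le\eta$. Lemma \ref{lem:rep} applies with this choice. Define
\[
m_F(x)=\sum_G\int_G\gamma_{FG}(x,y)J(x,y)\,dy,
\]
with surface measure on $G$. By Cramer's rule,
\[
\sum_F\int_Fm_F=\frac{S}{2\pi^2\lambda^{d-1}}.
\]
The function $m_F$ is Lipschitz. The slice of $X_F^\pm$ at distance $\delta$ from $F$ is a translate of $F$ with a set of measure $O(\Lambda\delta)$ removed. Integrating in $\delta$ gives
\begin{equation}\label{eq:int}
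\sum_F\int_{X_F^\pm}\frac{m_F(x)}{\delta(x)}\,dx=\frac{S}{2\pi^2\lambda^{d-1}}\log\frac\lambda L+O_\eta(1).
\end{equation}
In the same way, the integral of $1/\delta$ over $X$ or over $X_F^\pm$ is at most $C\log(\lambda/L)$. Its integral over $X\setminus\bigcup_FX_F^+$ is $O_\eta(1)$.

\medskip
\emph{Upper bound.} Let $x\in X$, let $f\in E_L$ be a unit vector, and put $v=\psi_xf$. This function is supported in $I$, so $\|v\|_2\le1$. If $x\in X_F^+$, define
\[
Y=\{y\in I_4:\delta_G(y)>-(\gamma_{FG}(x,y)+\eta)h\ \text{ for all }G\}.
\]
Otherwise define $Y=\{y\in I_4:\dist(y,I)\le Ch/\theta\}$, with $C$ large. In both cases, $|U^*v|\le C\lambda^{-9d}$ outside $Y$. In the first case this is Lemma \ref{lem:key}(i) applied to $e^{-L}f$. In the second it follows from \eqref{eq:source} and \eqref{eq:orth} with $q\ge2$.

By \eqref{eq:r1} and Cauchy--Schwarz on $Y$,
\[
|f(x)|\le\Big(\lambda^d\int_YJ(x,y)\,dy\Big)^{1/2}(1+C/\lambda)+C\lambda^{d/2-1}.
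\]
Hence
\[
D_{E_L}(x)\le\lambda^d\int_YJ(x,y)\,dy+C\lambda^{d-1}.
\]
If $x\in X_F^+$, then $Y\setminus I$ consists of a layer of thickness $(\gamma_{FG}+\eta+O(h))h$ over each face $G$, and of a set of volume $O(h^2)$ near the edges. Therefore
\[
\int_{Y\setminus I}J(x,y)\,dy\le h\,(m_F(x)+C\eta).
\]
For the other $x\in X$, this integral is at most $C_\eta h$. Integrate over $X$, and use \eqref{eq:int} and Lemma \ref{lem:layer} with $s=\Lambda L/\lambda$. This gives the upper bound in \eqref{eq:goal}.

\medskip
\emph{Lower bound.} Let $\mathcal Z\subset L^2(I)$ be the span of the first $n(L)$ right singular functions of $T$, extended by zero. Let $E$ be the space $P\mathcal Z$ restricted to $I_1$. Then
\[
n(L)\ge\dim E=\int_{I_1}D_E .
\]
For $x\in X$, define $Y=\{y\in I:\delta(y)\ge\eta h\}$. For $x\in X_F^-$, define
\[
Y=\{y\in I:\delta(y)\ge\eta h,\ \ \delta_G(y)\le(\gamma_{FG}(x,y)-\eta)h\ \text{ for some }G\}.
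\]
We claim that in both cases
\begin{equation}\label{eq:dens}
D_E(x)\ge\rho-C\lambda^{d-1},\qquad\rho=\lambda^d\int_YJ(x,y)\,dy .
\end{equation}
We may assume $\rho\ge1$. Put
\[
g(y)=\lambda^{d/2}\,1_Y(y)\sqrt{J(x,y)}\;\overline{K(x,y)},\qquad v=\psi_x\,Ug .
\]
Then $v(x)=\|g\|_2^2=\rho$ and $\|v\|_2\le(1+C/\lambda)\sqrt\rho$. The function $v$ has the form required in Lemma \ref{lem:freq}, with $a=\sqrt J$ and a measure $\mu$ on $Y$ satisfying $\|\mu\|\le C\lambda^d$.

We show that $U_0^*v$ is close to $\mathcal Z$. Every point outside $I$ is at distance at least $\eta h$ from $Y$. So \eqref{eq:orth} applies with $q\ge c\eta\theta$, and for large $\Lambda$ it gives $|U_0^*v|\le\lambda^{-10d}$ outside $I$.

Next, let $\varphi\in L^2(I)$ be a unit vector orthogonal to $\mathcal Z$. Then $\|\varphi\|_1\le1$ and $\|T\varphi\|_{L^2(I)}\le e^{-L}$, and
\[
\langle\varphi,U_0^*v\rangle=\lambda^{d/2}\int(T\varphi)\,\bar v .
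\]
If $x\in X$, then $v$ is supported in $I$, and this quantity has modulus at most $C\lambda^de^{-L}$. If $x\in X_F^-$, apply Lemma \ref{lem:key}(ii) for each $y\in Y$ and integrate against $|\mu|$. This gives the bound $C\lambda^{3d/2-10d}$. In both cases,
\[
\dist_{L^2}(U_0^*v,\mathcal Z)\le C\lambda^{3d/2-10d}.
\]
Applying $P$ and using \eqref{eq:r2}, we find $\tilde v\in E$ with $|v-\tilde v|\le C\lambda^{-8d}$ on $I_1$. Consequently,
\[
D_E(x)\ge\frac{|\tilde v(x)|^2}{\|\tilde v\|^2_{L^2(I_1)}}\ge(1-C/\lambda)\rho,
\]
which proves \eqref{eq:dens}.

It remains to integrate. For $x\in X$,
\[
\int_YJ(x,y)\,dy\ge\int_IJ(x,y)\,dy-C\eta h .
\]
For $x\in X_F^-$, the set $Y$ contains, along each face $G$ and at distance at least $Ch$ from its edges, a layer of thickness at least $(\gamma_{FG}-2\eta-Ch)h$. These layers are disjoint, so
\[
\int_YJ(x,y)\,dy\ge h\,(m_F(x)-C\eta).
\]
Integrate \eqref{eq:dens} over $X\cup\bigcup_FX_F^-$. Since $|I\setminus X|\le C\Lambda L/\lambda$, formula \eqref{eq:int} gives the lower bound in \eqref{eq:goal}.
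\end{proof}

\section{Conclusions and Discussions}\label{sec:concl}

For nondegenerate analytic phases, the separation rank has an explicit asymptotic form on both sides of the transition $L\asymp\lambda$. When $\log\lambda\ll L\ll\lambda$, it is the phase-space volume plus a boundary term. When $L\gg\lambda$ and $w\le L^{-2d-2}$, it is the dimension of a space of polynomials of bounded total degree, to leading order.

Three cases are not settled. In the transition itself, monotonicity in $\eps$ and Theorems \ref{thm:all} and \ref{thm:main} give $r_\eps-V\asymp\lambda^d$ for nondegenerate phases and large $\lambda$, but no constant. For $L=O(\log\lambda)$, we prove only upper bounds. For degenerate phases we also prove only upper bounds, and we do not know whether the remainder in \eqref{eq:vol} can be lowered to the order of the second term in \eqref{eq:law}.

Finally, the approximations that attain \eqref{eq:law} come from singular value decompositions. It would be useful to find explicit ones, with transfer operators between levels that are as cheap as the interpolation in \cite{CDY}.

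\end{document}
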